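# ON THE BEST CONSTANT IN RÉVÉSZ'S INEQUALITY FOR PIECEWISE SMOOTH DOMAINS

Claude

*Autonomous unpublished manuscript*

Let $Q(L,M)$ be the class of Jordan domains in the unit square whose boundary has a parametrization on $[0,1]$ with first and second coordinate derivatives bounded by $L$, except at $M$ points. Let $W$ be white noise, and let $A$ be the least constant such that

$$\Pr\{\sup\nolimits_{Q(L,M)}|W(Q)|>t\}\le A\exp(-t^2/(2+\varepsilon))\qquad(t>0).$$

We determine $\log A$ up to absolute factors, for all $M\ge0$, all $0<\varepsilon\le1$ and all $L$ above an absolute constant. For fixed $\varepsilon$ its order is successively

$$L^{3/4},\qquad (LM)^{1/2},\qquad M,\qquad L^2(1+\log(M/L^2))^{3/2},$$

with transitions at $M=L^{1/2}$, $L$ and $L^2$. We also obtain matching two-sided tail bounds, and the corresponding constant for unions of sufficiently many non-overlapping simplices in any fixed dimension.

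## 1. Introduction

Révész [9] approximated the planar empirical measure by Gaussian measures, uniformly over $Q(L,M)$. The Gaussian estimate behind that work is the first theorem of his paper.

**THEOREM A** ([9], Theorem 1). *For $\varepsilon>0$, $L\ge1$ and $M\ge2$,*

$$\Pr\{\sup\nolimits_{Q(L,M)}|W(Q)|>t\}\le A\exp(-t^2/(2+\varepsilon))\qquad(t>0)$$

*holds with $\log A\le C(\varepsilon)M^3L^4\log(ML)$.*

It is derived from an estimate for polygons.

**THEOREM B** ([9], Lemma 3). *For polygons in the unit square with at most $\kappa$ vertices and area at most $\tau$, the same inequality holds for $\tau^{-1/2}W$, with $\log A\le C(\varepsilon)\kappa\log(\kappa/\tau)$.*

Two later lines of work bear on these estimates. The first concerns one fixed class of smooth sets as $t\to\infty$. Dudley's entropy bound [6] and Gaussian concentration give a tail at most $\exp(-t^2/2+O(t^{2/3}))$. Upper and lower bounds of this kind were studied by Adler and Samorodnitsky [1] and Samorodnitsky [10]. The exponent $2/3$ is not claimed as new here.

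The second concerns sets constrained only by their perimeter. It goes back to Leighton and Shor [8] and was developed by Talagrand [11]. Ding and Wirth give the following Gaussian form.

**THEOREM C** ([5], Theorem 1.6). *Place independent standard normal weights on $\{-N,\dots,N\}^2$. Over connected sets containing the origin, the expected maximal ratio of total weight to boundary size has order $(\log N)^{3/4}$.*

See [3] for recent work on a continuous problem of this type.

Our aim is to find exactly how far Theorems A and B can be improved, in all their parameters at once. For example, when $L$ is a large fixed number and $\varepsilon$ is fixed, the constant $\exp(CM^3\log M)$ can be lowered to $\exp(C(\log M)^{3/2})$. The power $3/2$ cannot be reduced, so no polynomial in $M$ will do. We do not consider the coupling rates of [9].

The lower bounds come from comb-shaped domains. The main difficulty in matching them lies in the range $L\le M\le L^2$. Recording the corners one by one costs $M\log M$, and for general unions such a logarithm can be unavoidable [4]. We remove it by using the fact that the boundary does not cross itself. The tool is a count of packings by simplices of arbitrary shapes (Lemma 3), which we prove with the algorithm of Kleitman and Winston [7]. For large $M$ we adapt the methods behind Theorem C.

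## 2. Notations and results

**N1.** $\lambda$ is Lebesgue measure on $I^d=[0,1]^d$. The Wiener measure $W$ is the centered Gaussian process with $EW(D)W(D')=\lambda(D\cap D')$. The Brownian measure is $B(D)=W(D)-\lambda(D)W(I^d)$. We use separable versions. Both $W$ and $2B$ have variances at most 1.

**N2.** Two sets *overlap* if their intersection has positive measure. $\mathscr P_d(\kappa,\tau)$ consists of the unions of at most $\kappa$ non-overlapping simplices in $I^d$ with total volume at most $\tau$. For $d=2$ it contains the simple polygons of Theorem B.

**N3.** As in [9], $\mathscr A(L,M)$ is the set of Jordan curves $z=(x,y):[0,1]\to I^2$ such that $|x'|,|y'|,|x''|,|y''|\le L$ away from some *breakpoints* $0=t_0<\dots<t_{M+1}=1$. The inside of $z$ is $Q_z$, and $Q(L,M)=\{Q_z:z\in\mathscr A(L,M)\}$. We write $\|X\|=\sup_{Q(L,M)}|X(Q)|$.

**N4.** Put $\Lambda=\min(L,M+L^{1/2})$. For $0<\delta\le1$ let

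$$H(\delta)=(L\Lambda/\delta)^{1/2}+G(\delta),$$

where $G=0$ if $M=0$, and otherwise

$$G(\delta)=\begin{cases}M\Big(1+\log\dfrac{\min(1,L^2/M)}{\delta}\Big)&\text{if }M\delta\le L^2,\\[3mm]\dfrac{L^2}{\delta}\Big(1+\log\dfrac{M\delta}{L^2}\Big)^{3/2}&\text{if }M\delta>L^2.\end{cases}$$

The function $H$ is continuous, and $|d\log H/d\log\delta|\le1$ wherever the derivative exists. Hence

$$H(\delta)/4\le H(\delta/4)\le4H(\delta);\qquad\text{also}\quad H(\delta)\ge(L/\delta)^{1/2}.\tag{1}$$

**N5.** $c$ and $C$ are positive constants that may change from line to line. They depend only on $d$, so in the plane they are absolute. The relation $a\asymp b$ means $cb\le a\le Cb$.

We begin with the sharp form of Theorem B.

**THEOREM 1.** *Let $d\ge1$. There is $\kappa_0(d)$ such that, for $\kappa\ge\kappa_0(d)$ and $0<\tau,\varepsilon\le1$, the least $A$ for which*

$$\Pr\{\sup\nolimits_{\mathscr P_d(\kappa,\tau)}|W(P)|>\tau^{1/2}t\}\le A\exp(-t^2/(2+\varepsilon))\qquad(t>0)$$

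*satisfies $\log A\asymp\kappa\log(2/(\tau\varepsilon))$.*

The main result is the sharp form of Theorem A. In the next three statements $L_0$ is an absolute constant, $L\ge L_0$, $M\ge0$, and $X$ is either $W$ or $2B$.

**THEOREM 2.** *For $0<\varepsilon\le1$, the least $A$ for which*

$$\Pr\{\|X\|>t\}\le A\exp(-t^2/(2+\varepsilon))\qquad(t>0)$$

*satisfies $\log A\asymp H(\varepsilon)$.*

The same proof gives

**THEOREM 2\*.** *We have $(E\|X\|)^2\asymp H(1)$. That is,*

$$E\|X\|\asymp\begin{cases}L^{3/8}&\text{if }0\le M\le L^{1/2},\\(LM)^{1/4}&\text{if }L^{1/2}\le M\le L,\\M^{1/2}&\text{if }L\le M\le L^2,\\L(1+\log(M/L^2))^{3/4}&\text{if }M\ge L^2.\end{cases}$$

Above this level the tail can be estimated at every $t$.

**THEOREM 3.** *Let $\Psi(t)=\min_{0<\delta\le1}(\delta t^2+H(\delta))$. For every $t\ge H(1)^{1/2}$,*

$$\exp(-t^2/2+c\Psi(t))\le\Pr\{\|X\|>t\}\le\exp(-t^2/2+C\Psi(t)).$$

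For fixed $L,M$ and all sufficiently large $t$ we have $\Psi(t)\asymp(L\Lambda t^2)^{1/3}$. Some lower bound on $L$ is necessary: when $L=1$ no domain has area near 1, and $A$ stays bounded as $\varepsilon\to0$.

The lower bounds also apply to the uniform empirical process $\alpha_n$. Suppose that $\Pr\{2\|\alpha_n\|>t\}\le A\exp(-t^2/(2+\varepsilon))$ for all $n$ and $t$, with $L\ge L_0$ and $0<\varepsilon\le1$. The finite-dimensional central limit theorem and Theorem 2 then force $\log A\ge cH(\varepsilon)$.

## 3. Proof of Theorem 1

We use the following standard facts; see [11], Chapter 2, and [12], Section 2.2 and Appendix A.2.

**LEMMA A.** *Let $X$ be a bounded, separable, centered Gaussian process, with canonical distance $\varrho$.*

(i) *If its variances are at most $\sigma^2$, then $\operatorname{Var}(\sup X)\le\sigma^2$ and $\Pr\{\sup X>E\sup X+u\}\le e^{-u^2/(2\sigma^2)}$ for $u\ge0$.*

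(ii) *If the index set can be split into $n(u)$ parts of diameter at most $u$, then*

$$E\sup_{\varrho(s,t)\le r}|X(s)-X(t)|\le C\int_0^r(\log n(u))^{1/2}du.$$

(iii) *Let $\Pi_n$ be increasing partitions with at most $2^{2^n}$ parts. Let $\Pi_n(t)$ be the part containing $t$, and $\pi_nt$ a fixed representative of that part. Then*

$$E\sup_t|X(\pi_{n_1}t)-X(\pi_{n_0}t)|\le C\sup_t\sum_{n=n_0}^{n_1}2^{n/2}\operatorname{diam}\Pi_n(t).$$

(iv) *Suppose $t_1,\dots,t_N$ have mutual distances at least $a$, and $T_i$ lies within distance $r$ of $t_i$. Then*

$$E\sup_{\bigcup T_i}X\ge(ca-Cr)(\log N)^{1/2}+\min_iE\sup_{T_i}X.$$

*In* (ii) *and* (iii)*, any larger pseudometric may replace $\varrho$.*

The next two lemmas reduce tail estimates to estimates of expectations.

**LEMMA 1.** *Let $X$ have variances at most 1, and let $a\ge1$, $0<\varepsilon\le1$. Suppose the index set splits into at most $e^a$ parts, on each of which $E\sup X\le(\varepsilon a)^{1/2}$. Then, for $t>0$,*

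$$\Pr\{\sup|X|>t\}\le\exp(-t^2/2+\varepsilon t^2/6+4a)\le e^{4a}\exp(-t^2/(2+\varepsilon)).$$

PROOF. Put $w=(\varepsilon a)^{1/2}$. By Lemma A(i) the probability is at most $2\exp(a-(t-w)_+^2/2)$. Now use $(t-w)_+^2\ge t^2-2tw$ and $tw\le\varepsilon t^2/6+3a/2$. ∎

**LEMMA 2.** *Let $0<\delta\le1/4$ and $w\ge4\delta^{1/2}$. Let $\mathscr D$ be a finite family of sets of measure at most $\delta$, with $E\max_{\mathscr D}W(D)\ge2w$. For $\beta\ge1$ and a standard normal $Z$ independent of $B$, put*

$$Y_\beta=\max_{\mathscr D}\{(1-\lambda(D))Z-\beta B(D)\}.$$

*Then*

$$\Pr\{Y_\beta>t\}\ge\tfrac12\Pr\{Z\ge(t-w)_+/(1-\delta)\},\tag{2}$$

*and, with $\varepsilon=4\delta$,*

$$\sup_{t>0}e^{t^2/(2+\varepsilon)}\Pr\{Y_\beta>t\}\ge\frac{c\exp(w^2/(6\varepsilon))}{1+w/\varepsilon}.\tag{3}$$

*Moreover, $Y_1$ has the law of $\max_{\mathscr D}W(I^d\setminus D)$.*

PROOF. The variable $\max(-B(D))$ has mean at least $2w-\delta$ and variance at most $\delta$. By Chebyshev's inequality it exceeds $w$ with probability at least $1/2$. Independence gives (2).

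Next take $u=w/\varepsilon$ and $t=w+(1-\delta)u$. Then

$$\frac{t^2}{2+\varepsilon}-\frac{u^2}2\ge\frac{\frac32uw-\varepsilon u^2}{2+\varepsilon}\ge\frac{w^2}{6\varepsilon}.$$

Since $\Pr\{Z\ge u\}\ge ce^{-u^2/2}/(1+u)$, we get (3). For the last statement take $Z=W(I^d)$. ∎

Three elementary facts will be used repeatedly.

(F1) If a simplex $S$ lies in a convex body $K$, then the barycentric coordinates, relative to $S$, of any point of $K$ are at most $\lambda(K)/\lambda(S)$ in absolute value. They are at most 1 if $S$ is a largest simplex in $K$. This is Cramer's rule. We call $d$ of these coordinates the *$S$-coordinates*.

(F2) For $0<b\le a$, a set with at most $a$ elements has at most $(ea/b)^b$ subsets of size at most $b$.

(F3) For $R\ge2$, sum $\prod_i(2\rho_i)^C$ over all sequences of at most $\kappa$ positive integers with $\sum\rho_i\le R\kappa$. The result is at most $R^{C'\kappa}$. Indeed, (F2) applied to the partial sums bounds the number of sequences, and the arithmetic–geometric mean inequality bounds each product.

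We now count packings.

**LEMMA 3.** *Let $\kappa\ge1$, $0<\theta\le1/2$ and $v=2^{-d}\theta/\kappa$. There is a list of at most $\theta^{-C\kappa}$ sequences of simplices of volume $v$ with the following property. Any $k\le\kappa$ non-overlapping simplices in $I^d$, each of volume at least $\theta/\kappa$, can be numbered $T_1,\dots,T_k$ so that $S_i\subset T_i$ for some listed sequence $(S_1,\dots,S_k)$.*

PROOF. *A finite family of simplices.* Let $2S$ be the dilate of $S$ about its centroid. Call $S,S'$ *close* if $S\subset2S'$ and $S'\subset2S$. We claim that, for $\rho\ge2$,

$(*)$ a convex body of volume at most $\rho v$ contains at most $\rho^C$ pairwise non-close simplices of volume $v$.

Use the coordinates of a largest simplex in the body. By (F1) the body lies in $[-1,1]^d$. Our simplices have volume at least $c/\rho$ in these coordinates, so each contains a ball of radius $c'/\rho$ about its centroid. Two of them are therefore close if corresponding vertices are within $c'/\rho$. This proves $(*)$.

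Fix a maximal family $\mathscr V$ of pairwise non-close simplices of volume $v$ in $I^d$. It is finite by $(*)$. A simplex $T\subset I^d$ of volume at least $2^dv$ contains some $2S'$ with $\lambda(S')=v$. By maximality, $T$ contains a member of $\mathscr V$. It remains to count the non-overlapping subfamilies $\mathscr I\subset\mathscr V$ of size at most $\kappa$.

*Large families have many overlaps.* Let $S,S'\in\mathscr V$ satisfy $\lambda(S\cap S')\ge\eta v$, where $\eta\le1/2$. By (F1), $S\cap S'$ contains a simplex $\Sigma$ of volume at least $c\eta v$, and points of $S'$ have barycentric coordinates of size at most $C/\eta$ relative to $\Sigma$. Since $\Sigma\subset S$, their $S$-coordinates also have size at most $C/\eta$. By $(*)$, a given $S$ admits at most $\eta^{-C_1}$ such $S'$.

Let $\mathscr U\subset\mathscr V$ and $\mu=|\mathscr U|v$. The Cauchy–Schwarz inequality gives $\sum_{S,S'\in\mathscr U}\lambda(S\cap S')\ge\mu^2$. So some $S\in\mathscr U$ satisfies

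$$\sum_{S'\in\mathscr U}\lambda(S\cap S')\ge\mu v.$$

For large $\mu$ take $\eta=(\mu/2)^{-1/C_1}$. The terms of size at least $\eta v$ contribute at most $\mu v/2$, so at least $\mu/(2\eta)$ other terms are positive. Thus there are constants $\gamma,\mu_0>0$ such that, whenever $\mu\ge\mu_0$, some member of $\mathscr U$ overlaps at least $\mu^{1+\gamma}$ others.

*The count.* Given $\mathscr I$, start with $\mathscr U=\mathscr V$. Fix $j_0\ge1$ with $2^{j_0}\ge\mu_0$, and repeat the following step while $|\mathscr U|v>2^{j_0}$. Select the member $S$ of $\mathscr U$ that overlaps the most others, breaking ties by a fixed order.

- If $S\notin\mathscr I$, write 0 and delete $S$.
- If $S\in\mathscr I$, write 1 and delete $S$ together with all members overlapping it.

Stage $j$ consists of the steps that begin with $2^j<|\mathscr U|v\le2^{j+1}$. It has at most $a_j=2^{j+1}/v$ steps. Each 1 deletes at least $2^{j(1+\gamma)}$ members, so the stage has at most $b_j=2^{1-j\gamma}/v$ ones. The positions of the ones within each stage determine the whole run. By (F2), the logarithm of the number of runs is at most

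$$\sum_{j\ge j_0}b_j\log(ea_j/b_j)\le C2^{-\gamma j_0/2}/v.$$

We can make this at most $\kappa$ while keeping $2^{j_0}\le\theta^{-C}$.

The members of $\mathscr I$ that were never selected lie in the final $\mathscr U$, which has at most $\kappa\theta^{-C}$ elements. One more application of (F2) completes the proof. ∎

**N6.** For the class under discussion, $N(\delta)$ is the least number of parts in a partition such that $\lambda(Q\triangle Q')\le\delta$ within each part.

PROOF OF THEOREM 1. *Upper bound.* Let $\delta\le1/2$. From a member of $\mathscr P_d(\kappa,\tau)$ discard the simplices of volume less than $\delta/\kappa$. Apply Lemma 3, with $\theta=\delta$, to the remaining simplices $T_i$.

Record the sequence $(S_i)$, the integers $\rho_i=\lceil\lambda(T_i)/v\rceil$, and the $S_i$-coordinates of the vertices of $T_i$ to accuracy $\rho_i^{1-d}$. By (F1) these coordinates lie in $[-\rho_i,\rho_i]$. The record therefore determines $T_i$ up to volume $Cv$, and the original union up to volume $C\delta$. Since $\sum\rho_i\le C\kappa/\delta$, there are at most $\delta^{-C\kappa}$ records, by (F3). Rescaling $\delta$ gives

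$$\log N(\delta)\le C\kappa\log(2/\delta)\qquad(0<\delta\le1).$$

Use such a partition with $\delta=\tau\varepsilon$. By Lemma A(ii), Lemma 1 applies to $\tau^{-1/2}W$ with $a=C\kappa\log(2/(\tau\varepsilon))$.

*Lower bound.* Put $k=\lfloor\kappa/(2\,d!)\rfloor$. For $q\ge2$ cut $I^d$ into $kq$ equal parallel slabs, arranged in $k$ groups of $q$. Let $\mathscr D_q$ consist of the unions of one slab from each group. Such a set has measure $1/q$. Both it and its complement are unions of at most $\kappa$ non-overlapping simplices. By independence,

$$E\max_{\mathscr D_q}W(D)\ge c\,(kq^{-1}\log q)^{1/2}.$$

First take $q=\lceil4/\varepsilon\rceil$, and compress the cube affinely onto a box of volume $\tau$. Applied to the complements, (3) gives $\log A\ge c\kappa\log(2/\varepsilon)$ for large $\kappa$.

If $\tau<1$, also use $\mathscr D_q$ itself, with $q=\lceil1/\tau\rceil$. By Lemma A(i), for large $\kappa$ its maximum exceeds $c(\tau k\log q)^{1/2}$ with probability at least $1/2$. Hence $\log A\ge c\kappa\log(1/\tau)$. Averaging the two bounds proves the theorem. ∎

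## 4. Proof of Theorem 2

We need two more known results.

**LEMMA B** ([2], Theorem 2.2). *Every plane Jordan curve has parameter partitions of arbitrarily small mesh whose piecewise linear interpolations are Jordan curves.*

**LEMMA C** (the ellipsoid theorem; [11], Section 4.1). *An ellipsoid in Hilbert space with semi-axes $a/i$, $i\ge1$, has increasing partitions $\Pi_n$ with at most $2^{2^n}$ parts such that*

$$\sup_z\sum_{n\ge0}(2^n\operatorname{diam}\Pi_n(z))^2\le Ca^2.$$

**N7.** For a closed Lipschitz curve $\gamma$, let $[\gamma]$ be the set of points with odd winding number.

**LEMMA 4.** (i) *Every $z\in\mathscr A(L,M)$ has length at most $8\Lambda$.*

(ii) *For closed Lipschitz curves on a common parameter interval,*

$$\lambda([\gamma_0]\triangle[\gamma_1])\le\frac12\sum_{i=0}^1\int|\det(\gamma_1-\gamma_0,\gamma_i')|.$$

PROOF. (i) The length is at most $\sqrt2L$. Also, $[0,1]$ splits into at most $M+\lceil L^{1/2}\rceil$ intervals, each of duration $\tau\le L^{-1/2}$ and without interior breakpoints. On such an interval the mean value theorem gives $|x'|,|y'|\le1/\tau+L\tau$. It therefore contributes length at most 4.

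(ii) Winding numbers agree outside the image of the linear homotopy. The area of that image is at most the integral of the absolute Jacobian. ∎

**N8.** Fix $0<\delta\le1$ and put $h=\delta/\Lambda$. An *arc of order $j$* is a path

$$s\mapsto(1-s)p+sq+\varphi(s)\qquad(0\le s\le1),$$

where $\varphi$ vanishes at both ends and is $2j^2h$-Lipschitz. We also require $\varphi$ to be uniformly within $h$ of a function $\psi$ that vanishes at both ends and has $|\psi''|\le2j^2h$.

By the Kolmogorov–Tikhomirov estimate ([12], Theorem 2.7.1), these $\varphi$ split into at most $e^{Cj}$ classes of uniform diameter at most $3h$. We call the class of $\varphi$ the *shape* of the arc.

The restriction of $z\in\mathscr A(L,M)$ to an interval of duration $\tau$ without interior breakpoints is an arc of order $\lceil\tau(L/h)^{1/2}\rceil$. So is any piecewise linear interpolation of this restriction with mesh at most $(h/L)^{1/2}$.

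**LEMMA 5.** *For $Q(L,M)$ with $L\ge2$, if $0<\delta\le1$ and $M\delta\le L^2$, then $\log N(\delta)\le CH(\delta)$.*

PROOF. We assign to each domain one of $e^{CH(\delta)}$ records, so that domains with the same record differ by area at most $C\delta$. By (1), this suffices.

Suppose first that $M>L^2$. Record the orders and shapes of the $M+1$ arcs between breakpoints. Record also the squares of an $h$-grid that contain their endpoints. Curves with the same record can be parametrized to lie within $5h$ of each other. By Lemma 4 their domains differ by area at most $C\delta$.

The orders sum to at most $J=M+1+(L/h)^{1/2}$. So the orders, the shapes and the first grid square have at most $e^{CJ}$ possibilities. The differences between successive grid squares form a vector in $\mathbb Z^{2M}$ of $\ell^1$-norm at most $C\Lambda/h+2M$. There are at most $(2+L^2/(M\delta))^{CM}$ such vectors. This settles the first case.

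Now let $M\le L^2$. Put $m=\lceil(L\Lambda)^{1/2}\rceil$ and $\kappa=M+m$. Note that $\kappa\le C\Lambda^2$.

*Step 1: cells.* Cut $[0,1)$ at the breakpoints and at the multiples of $1/m$. This gives between 2 and $\kappa$ half-open intervals, which we call *colours*. By Lemma B, inscribe in $z$ a simple polygon $P$, with mesh at most $(h/L)^{1/2}$ and with vertices of every colour. By Lemma 4, $\lambda(P\triangle Q_z)\le C\delta$. Triangulate $P$ by diagonals.

If the vertices of a triangulated polygon form $k\ge3$ consecutive blocks of distinct colours, then exactly $k-2$ triangles have three colours. To see this, contract monochromatic sides combinatorially until a $k$-gon remains. No contraction changes the number of three-coloured triangles.

Delete the three-coloured triangles from the dual tree of our triangulation. At most $2\kappa$ components remain. By the preceding count, each is a subpolygon with at most two colours. Its monochromatic sides are sides of $P$, because a deleted triangle has no such side. So it is bounded by two segments and two monochromatic paths of sides of $P$, either of which may be a single vertex.

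Call these subpolygons and the deleted triangles *cells*, and call the nontrivial paths *chains*. There are at most $3\kappa$ cells and $4\kappa$ chains, and different chains share no side.

A chain is an arc of order $j\le2\delta^{-1/2}$. Let $\ell=|p-q|$ be the length of its chord, and let $b=j^2h\le4/\Lambda$. Its *lens* is $[\gamma]$, where $\gamma$ follows the chain and returns along the chord. Since $|\varphi|\le b$, the chain and its lens lie in the rectangle of size $(\ell+2b)\times2b$ centered on the chord. Call this rectangle the *box* $K$ of the chain. Summing over chains,

$$\sum(\ell+b)\le C\Lambda,\qquad\sum\lambda(K)\le C,\qquad\sum j\le4\kappa+(L/h)^{1/2}.\tag{4}$$

*Step 2: pieces.* Replace the chains of a cell $R$ by their chords. This gives a closed polygonal curve $\Gamma$ with at most four sides. Modulo 2 and almost everywhere, $1_R$ is the sum of $1_{[\Gamma]}$ and the indicators of the lenses.

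Cut $I^2$ along the lines through the sides of $\Gamma$ and of the boxes of $R$. There are at most twelve lines. Triangulate the resulting parts, and keep those triangles $T$ that overlap $R$. The sets $F=T\cap R$ are the *pieces* of $R$.

Each $T$ either lies in a given box of $R$ or does not overlap it. In the first case we say that the chain is *attached* to the piece. A piece is determined by $T$, the constant value of $1_{[\Gamma]}$ on $T$, and the attached chains. If no chain is attached, then $F=T$.

Over all cells there are at most $C\kappa$ pieces, and they do not overlap. Each chain is attached to at most $C$ pieces. By (4), $\sum\lambda(T)\le C$.

*Step 3: a triangle inside each substantial piece.* Divide an attached chain into $j$ parts of equal parameter length. By N8, each part is within $3h$ of its own chord. So the chain is covered by $j$ rectangles of total area at most $Ch(\ell+b)$.

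The lines through the sides of these rectangles number at most $C\delta^{-1/2}$ for one piece. They cut $T$ into parts that can be divided into at most $C/\delta$ triangles in all. Each triangle outside the rectangles lies in $F$ or does not overlap $F$. Therefore either

$$\lambda(F)\le\delta/\kappa+Ch\sum_{\text{attached}}(\ell+b),$$

or $F$ contains a triangle of area at least $c\delta^2/\kappa$. Discard the pieces of the first kind. By (4) their total area is at most $C\delta$.

The triangles found in the remaining pieces do not overlap. Lemma 3 therefore numbers these pieces $F_i$ and supplies triangles $S_i\subset F_i$ of area $v\asymp\delta^2/\kappa$. The sequence $(S_i)$ has at most $(2/\delta)^{C\kappa}$ possibilities.

*Step 4: the record.* Let $T_i$ be the triangle defining $F_i$. Let $\rho_i$ be the least integer such that $T_i$ and the attached boxes each have area at most $\rho_iv$. Then $\sum\rho_i\le C\kappa\delta^{-2}$. All these convex sets contain $S_i$, so by (F1) they lie in $[-\rho_i,\rho_i]^2$ in $S_i$-coordinates.

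Record $(S_i)$ and, for each $i$:

- $\rho_i$ and the value of $1_{[\Gamma]}$ on $T_i$;
- the number, orders and shapes of the attached chains;
- to accuracy $1/\rho_i$, the $S_i$-coordinates of the vertices of $T_i$ and of the endpoints of these chains.

By (F3) and (4), the logarithm of the number of records is at most

$$C\kappa\log(2/\delta)+C(L\Lambda/\delta)^{1/2}\le CH(\delta).$$

Consider two domains with the same record. Corresponding triangles $T_i$ differ by area at most $Cv$. To compare corresponding lenses, first change $\varphi$ with the endpoints fixed. By Lemma 4(ii), this changes the lens by area at most $3h(\ell+2b)$.

Then move the endpoints. In $S_i$-coordinates the displacement is at most $C/\rho_i$. The velocities are at most $C\rho_i$, because the chord vector and every vector of Euclidean length at most $2b$ are differences of points of the box. So Lemma 4(ii) bounds this second change by $Cv$.

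By (4), the total error is at most $C(\delta+\kappa v+h\Lambda)\le C\delta$. ∎

**LEMMA 6.** *Let $X$ be $W$ or $2B$, $L\ge2$ and $0<\varepsilon\le1$. Then $Q(L,M)$ splits into at most $e^{CH(\varepsilon)}$ parts, on each of which $E\sup X\le C(\varepsilon H(\varepsilon))^{1/2}$.*

PROOF. The canonical distance is at most $2\lambda(Q\triangle Q')^{1/2}$. If $M\delta\le L^2$ and $u^2\le\delta$, then $H(u^2)\le2\delta^{1/2}H(\delta)/u$. For such $\delta$, Lemmas 5 and A(ii) give

$$E\sup_{\lambda(Q\triangle Q')\le C\delta}|X(Q)-X(Q')|\le C'(\delta H(\delta))^{1/2}.\tag{5}$$

Together with Lemma 5, this settles the case $M\varepsilon\le L^2$.

Let $M\varepsilon>L^2$. Here we follow Talagrand's approach to the Leighton–Shor theorem. The curves are periodic and satisfy $\int|z'|^2\le2L^2$. By Parseval's identity they lie in an ellipsoid with semi-axes $CL/i$, in the space of square-integrable $\mathbb R^2$-valued functions. By Lemma 4(ii),

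$$\lambda(Q_z\triangle Q_{\tilde z})\le CL\|z-\tilde z\|_2.$$

Choose one parametrization for each domain, and restrict the partitions of Lemma C to these curves. Put $n_0=\lceil\log_2(L^2/\varepsilon)\rceil$ and $n_1=\lceil\log_2M\rceil$. The required partition is $\Pi_{n_0}$, which has at most $e^{CL^2/\varepsilon}$ parts.

Write $d_n(z)$ for the Hilbert diameter of $\Pi_n(z)$. By Lemma A(iii) and Hölder's inequality, the levels from $n_0$ to $n_1$ contribute at most

$$C\sup_z\sum_{n=n_0}^{n_1}(L2^nd_n(z))^{1/2}\le CL(n_1-n_0+1)^{3/4}\le C(\varepsilon G(\varepsilon))^{1/2}.$$

Within a part of $\Pi_{n_1}$, domains differ by area at most $CL^2/M$. By (5) with $\delta=L^2/M$, the remaining contribution is at most $CL\le C(\varepsilon G(\varepsilon))^{1/2}$. ∎

We turn to the examples.

**N9.** A set $D\subset I^2$ is *$\delta$-admissible* if $\lambda(D)\le\delta$ and $I^2\setminus D$ is a limit in measure of members of $Q(L,M)$.

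**LEMMA 7.** *If $L$ exceeds an absolute constant and $0<\delta\le1/4$, there is a finite family $\mathscr D$ of $\delta$-admissible sets with*

$$E\max_{\mathscr D}W(D)\ge c(\delta H(\delta))^{1/2}.$$

PROOF. It is enough to treat the two terms of $H$ separately. Let $c_0$ be a small absolute constant, and assume $L\ge c_0^{-2}$.

For an integer $n\ge1$ put $a=\delta/(4n)$ and $y_i=(4i+1)/(4n)$, $0\le i<n$. Given continuous functions $0\le g_i\le a$, consider the *teeth*

$$\{(x,y):0\le x\le\tfrac12,\quad y_i\le y\le y_i+a+g_i(x)\}.$$

Their union has area at most $\delta$. Its complement is a Jordan domain with $4n+4$ sides, counting each graph as one side.

*(a) Smooth bumps.* Take $n=\lfloor c_0\Lambda\rfloor$. We claim that the union of the teeth is admissible whenever the $g_i$ are smooth and $|g_i'|,|g_i''|\le c_0L/n^2$.

Give every side the same duration. If $M\ge L^{1/2}$, then $4n+4\le M$, so every corner can be a breakpoint. Traverse the segments at constant speed, and the graphs at constant horizontal speed. The derivative bounds hold for small $c_0$.

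If $M<L^{1/2}$, compose each of these parametrizations with a fixed, strictly increasing $C^2$ time change whose first two derivatives vanish at both ends. No breakpoint is then needed. The derivatives are at most $C(n^2+c_0L)\le L$, since $n^2\le4c_0^2L$. This proves the claim.

Divide $[0,1/2]$ into $k=\lceil(L/(n\delta))^{1/2}\rceil$ equal intervals. On each, place a rescaled copy of a fixed smooth, compactly supported, nonnegative bump, with height $ca$. Let each $g_i$ be the sum of an arbitrary subset of the bumps. Since $ak^2\le L/n^2$, the claim applies when $c$ is small.

We may thus include or omit each of $nk$ disjoint regions of area $\asymp a/k$. Hence

$$E\max W(D)\ge c(\delta nk)^{1/2}\ge c\,\delta^{1/2}(L\Lambda/\delta)^{1/4}.$$

If $M<1/c_0$, then $G(\delta)\le C\delta^{-1/2}$ and we are done. From now on assume $M\ge1/c_0$.

*(b) Notches, when $M\delta\le L^2$.* Put

$$n=\lfloor c_0\min(L,M)\rfloor,\qquad k=\lfloor c_0M/n\rfloor,\qquad b=\frac1{2\max(k,n)}.$$

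Then $nk\asymp M$ and $nb\asymp\min(1,L^2/M)\ge\delta$.

Divide each rectangle $[0,1/2]\times[y_i,y_i+b]$ into $k$ rectangles of equal width. Cut each of these into $q=1+\lceil nb/\delta\rceil$ equal horizontal strips. Let $D$ consist of one strip from each of the $nk$ rectangles. Each strip has area $\asymp\delta/M$, and $\lambda(D)\le\delta$.

To check admissibility, shrink the chosen strips slightly. Join each, by a thin vertical channel, to a thin straight tooth at height $y_i$. The complement is a simple polygon with at most $4n+4+8nk\le M$ vertices and perimeter at most $Cn\le L$. At constant speed its boundary belongs to $\mathscr A(L,M)$. Now let the shrinkage and the added widths tend to zero.

By independence,

$$E\max W(D)\ge c(\delta M\log q)^{1/2}\ge c(\delta G(\delta))^{1/2}.$$

*(c) Tents on many scales, when $M\delta>L^2$.* We adapt the construction behind the lower bound in Theorem C to thin teeth.

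Take $n=\lfloor c_0L\rfloor$ and a large even constant $m$. Put $u_k=m^{1-k}/(2\lceil1/a\rceil)$, and let $r$ be the largest integer with $u_r\ge2n/M$. Since $u_1\ge a/4$,

$$r\ge1\qquad\text{and}\qquad r\ge c(1+\log(M\delta/L^2)).$$

For $1\le k\le r$, divide $[0,1/2]$ into intervals of length $u_k$. On each place a tent function with slopes $\pm r^{-1/2}$. Let each $g_i$ be the sum of an arbitrary subset of all these tents. Then $0\le g_i\le a$.

The derivatives of the tents are orthogonal, so $\int(g_i')^2\le1/2$ and each graph has length at most 1. The complement of the teeth is therefore a polygon with perimeter at most $Cn\le L$ and with at most $4n+4+n/u_r\le M$ vertices. So all these sets are admissible.

Over all teeth, level $k$ has $N_k=n/(2u_k)$ tents, of total area $A_k=nu_kr^{-1/2}/8$. Fix the choices at the earlier levels. By the Varshamov–Gilbert bound, there are at least $e^{N_k/8}$ choices at level $k$ that differ pairwise in at least $N_k/4$ tents. With the later levels omitted, the resulting sets differ pairwise by area at least $A_k/4$. The later levels change any one set by area at most $2A_k/m$.

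For large $m$, Lemma A(iv) shows that level $k$ adds at least

$$c(A_kN_k)^{1/2}\ge c'nr^{-1/4}$$

to the least expected maximum over the later levels. This holds for all choices at the earlier levels. Backward induction on $k$ gives

$$E\max W(D)\ge cnr^{3/4}\ge c(\delta G(\delta))^{1/2}.\qquad∎$$

PROOF OF THEOREMS 2 AND 2\*. Lemmas 1 and 6 give $\log A\le CH(\varepsilon)$. Integrating the resulting tail bound with $\varepsilon=1$ gives $E\|X\|\le CH(1)^{1/2}$.

For the lower bounds, use the family of Lemma 7 in Lemma 2, with

$$w=c_1(\delta H(\delta))^{1/2}\tag{6}$$

and a small absolute $c_1\le1$. By (1), $w\ge4\delta^{1/2}$ once $L_0$ is large. By admissibility, $\|W\|$ stochastically dominates $Y_1$.

For $2B$, let $Q^*$ be the image of $Q$ under $(x,y)\mapsto(x,y/2)$, and let $U$ be the lower half of the square. This map takes $Q(L,M)$ into itself, and

$$2B(Q^*)=\lambda(Q)\cdot2B(U)+2\{W(Q^*)-\lambda(Q)W(U)\}.$$

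Here $2B(U)$ is standard normal. The last term is independent of it, and as a process in $Q$ it has the law of $\sqrt2B$. Thus $\|2B\|$ stochastically dominates $Y_{\sqrt2}$. In both cases (2) and (3) hold with $\|X\|$ in place of $Y_\beta$.

Take $\delta=\varepsilon/4$. By (1), $w^2/\varepsilon\ge cH(\varepsilon)$ and $w/\varepsilon\le CH(\varepsilon)^{3/2}$. Since $H(\varepsilon)\ge L_0^{1/2}$, inequality (3) gives $\log A\ge cH(\varepsilon)$ for large $L_0$.

Finally, (2) with $\delta=1/4$ and $t=w$ gives $E\|X\|\ge w/4\ge cH(1)^{1/2}$. ∎

## 5. Proof of Theorem 3

By Lemmas 1 and 6, for every $0<\delta\le1$,

$$\Pr\{\|X\|>t\}\le\exp\big(-t^2/2+C(\delta t^2+H(\delta))\big).$$

Minimizing over $\delta$ gives the upper bound.

For the lower bound let $t^2\ge H(1)$, and put $C_2=16/c_1^2$ with $c_1$ as in (6). By (1), $H(1/4)\le C_2t^2/4$, while $H(\delta)\to\infty$ as $\delta\to0$. So some $\delta\in(0,1/4]$ satisfies

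$$H(\delta)=C_2\delta t^2.$$

For this $\delta$ we have $w=4\delta t$, and hence $(t-w)_+/(1-\delta)\le(1-3\delta)t$. Inequality (2), applied to $\|X\|$, yields

$$\Pr\{\|X\|>t\}\ge\frac ct\exp\Big(-\frac{t^2}2+\frac32\delta t^2\Big).$$

By (1), $t^2\le H(\delta)/\delta\le H(\delta)^3$. Also $\delta t^2=H(\delta)/C_2$ and $H(\delta)\ge L_0^{1/2}$. For large $L_0$ it follows that $(c/t)e^{\delta t^2/2}\ge1$. Therefore

$$\Pr\{\|X\|>t\}\ge\exp(-t^2/2+\delta t^2)\ge\exp\Big(-\frac{t^2}2+\frac{\Psi(t)}{1+C_2}\Big).\qquad∎$$
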